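\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Da}{\mathbf{D}^{(1)}}
\newcommand{\Db}{\mathbf{D}^{(2)}}
\newcommand{\Th}{\boldsymbol{\Theta}_n}
\newcommand{\hTh}{\hat{\boldsymbol{\Theta}}_n}

\begin{document}

\title{Seedless Database Matching Under Noisy Column Repetitions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users in an anonymized database may be identified by matching its rows with those of a correlated database, even after its columns have been deleted, replicated and corrupted by noise. Bakirtas and Erkip found the capacity of this matching problem when seeds are available, through a scheme that detects the replicas, then detects the deletions, and then matches the rows. This paper gives a short proof of their theorem with no detection stage. Every repetition pattern is tried, and the one under which the most rows find a partner is kept. An exponential moment bound shows that no pattern creates many false partners. The scheme never reads the seeds, so the same capacity is obtained for every seed size, including zero.
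\end{abstract}

\section{Introduction}
\label{sec:introduction}
Removing names from a database does not always protect its users, since their records can be linked to correlated records published elsewhere~\cite{narayanan}. The entries may therefore also be obfuscated with noise. In time-indexed data, sampling errors further delete some columns and replicate others. It is then natural to ask how many users can still be identified from a given number of attributes.

In~\cite{cullina}, Cullina \emph{et al.} studied the exact recovery of the correspondence between two databases. In~\cite{shirani}, Shirani \emph{et al.} allowed a vanishing fraction of errors and showed that mutual information governs the largest feasible growth rate of the number of users. In~\cite{dai}, Dai \emph{et al.} analyzed Gaussian databases, using among other methods a likelihood ratio test on pairs of rows.

In~\cite{seeded}, Bakirtas and Erkip determined the matching capacity under noisy column repetitions, given a number of \emph{seeds} (row pairs known to match) at least linear in the column size $n$. Their proof first recovers the repetition pattern. One Hamming distance test finds the replicas, a second finds the deletions after a suitable remapping of the alphabet, and joint typicality then matches the rows. In~\cite{journal}, they located the deletions column by column, reduced the seed size to order $\log n$ and treated Markov rows. In~\cite{agnostic}, they allowed unknown distributions. All three proofs have the same stages, and all three use seeds to reach capacity in the presence of noise.

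In this paper, we prove the theorem of~\cite{seeded} without recovering the pattern. The reason is that all rows share one pattern, which takes $O(n)$ bits to describe, while the number of rows is exponential in $n$. We show that searching over all patterns adds only twice this description length to a bound on the expected \emph{number} of mismatched rows, which is negligible. Replica detection, deletion detection, the remapping and the seeds all drop out. The seedless setting is discussed in~\cite[Section V-B]{journal}, but we know of no earlier determination of its capacity under general noise.

The closest argument we know is that of Wang and Hu~\cite[Theorem 1 and Corollary 2]{wanghu}. They showed that, for Gaussian databases, not knowing the law within a small enough family leaves the matching threshold unchanged. Their decoder searches over complete matchings, and their analysis extracts a batch of false matches involving disjoint users. We rely on the same principle, that a shared unknown is cheap, but need neither of those steps. Our tools are standard: the threshold test of Shannon~\cite{shannon}, applied to rows as in~\cite{dai}, and the exponential moment bound for a maximum~\cite[Section 2.5]{blm}. Our converse is the genie-aided Fano argument of~\cite{seeded}, written out for completeness.

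Section~\ref{sec:formulation} sets up the model, Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conclusion} concludes.

\noindent{\em Notation:} We write $[n]=\{1,\dots,n\}$, and $\mathbf{1}_E$ for the indicator of an event $E$. Logarithms are binary. We abbreviate the row size $m_n$ to $m$.

\section{Problem Formulation}
\label{sec:formulation}
The model is that of~\cite{seeded}. Fix a distribution $p_X$ on a finite alphabet $\mathfrak{X}$, a noise distribution $p_{Y|X}$ on the same alphabet, and a distribution $p_S$ on $\{0,\dots,s_{\max}\}$.

\begin{defn}{\textbf{(Unlabeled Database)}}
The matrix $\Da$ has size $m\times n$ and \emph{i.i.d.} entries with law $p_X$. Its $i$th row $X_i^n$ belongs to \emph{user} $i$.
\end{defn}

\begin{defn}{\textbf{(Column Repetition Pattern)}}
A \emph{pattern} is an element $\bs=(s_1,\dots,s_n)$ of $\cS=\{0,\dots,s_{\max}\}^n$. The true pattern $S^n$ has \emph{i.i.d.} entries with law $p_S$ and is independent of $\Da$. We set $K=\sum_j S_j$.
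\end{defn}

Given $\bs$ and a row $x^n$, replace each $x_j$ by a \emph{run} of $s_j$ copies and pass all the copies independently through $p_{Y|X}$. Let $W_{\bs}(y|x^n)$ be the probability that the result is the string $y$. It is zero unless $y$ has length $\sum_j s_j$.

\begin{defn}{\textbf{(Labeled Noisy Repeated Database)}}
Given $(\Da,S^n)$, draw $Y_i^K\sim W_{S^n}(\cdot|X_i^n)$ independently for $i\in[m]$. The \emph{labeling function} $\Th$ is a uniform permutation of $[m]$, independent of these variables. Row $\Th(i)$ of the matrix $\Db$ is $Y_i^K$.
\end{defn}

\begin{defn}{\textbf{(Seeds)}}
\label{defn:seeds}
The \emph{seeds} $\mathbf{G}=(\mathbf{G}^{(1)},\mathbf{G}^{(2)})$ are $B$ further matched row pairs, generated in the same way with the same $S^n$. Given $S^n$, they are independent of $(\Da,\Db,\Th)$. The \emph{seed order} is $d$ if $B$ is of order $n^d$.
\end{defn}

\begin{defn}{\textbf{(Successful Matching Scheme)}}
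A \emph{matching scheme} computes an estimate $\hTh$ from $(\Da,\Db,\mathbf{G})$. It is \emph{successful} if, as $n\to\infty$,
\begin{align}
P_e\triangleq\frac1m\sum_{i=1}^m\Pr\big(\hTh(i)\ne\Th(i)\big)\to0 .
\end{align}
\end{defn}

\begin{defn}{\textbf{(Matching Capacity)}}
The \emph{database growth rate} is $R=\lim_{n\to\infty}\frac1n\log m_n$. The \emph{matching capacity} $C(d)$ is the supremum of the rates at which a successful scheme exists with seed order $d$.
\end{defn}

\section{Main Result}
\label{sec:main}
Let $X\sim p_X$ and $S\sim p_S$ be independent, and let $Y^S$ consist of $S$ conditionally independent outputs of $p_{Y|X}$ with input $X$. Since $X$ and $S$ are independent,
\begin{align}
I^*\triangleq I(X;Y^S,S)=I(X;Y^S|S).
\end{align}

\begin{thm}{\textbf{(Matching Capacity With or Without Seeds)}}
\label{thm:main}
If $0<R<I^*$, there is a successful scheme that uses no seeds. If $R>I^*$, no scheme is successful, whatever the number of seeds. Hence, for every seed order $d$,
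\begin{align}
C(d)=I(X;Y^S,S).
\end{align}
\end{thm}

The case $d\ge1$ is~\cite[Theorem 1]{seeded}. Rate zero is trivially achieved with $m=1$, so the formula also covers $I^*=0$. The following remarks show that two modeling conventions do not affect the result.

\begin{rem}{(\textbf{Seeds Inside the Databases})}
As in~\cite{journal}, Definition~\ref{defn:seeds} treats the seeds as extra rows. Suppose instead that they are $B$ of the $m$ users, chosen independently of the data, with $B$ polynomial in $n$. Achievability is unaffected. For the converse, apply the theorem to the other $m-B$ users. Their growth rate is the same, and their average error probability is at most $P_e\,m/(m-B)$.
\end{rem}

\begin{rem}{(\textbf{Bijective Estimates})}
As in~\cite{seeded}, $\hTh$ need not be a permutation. To make it one, let one claimant keep each claimed label, and distribute the unused labels among the remaining users. A correctly matched user can lose its label only to a mismatched one, so $P_e$ at most doubles.
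\end{rem}

Section~\ref{subsec:test} introduces a test on row pairs, and Section~\ref{subsec:false} bounds its false matches under all patterns at once. Section~\ref{subsec:scheme} deduces achievability, and Section~\ref{subsec:converse} gives the converse.

\subsection{Row Pair Test}
\label{subsec:test}
Fix $\gamma<I^*$. Let $X^n$ be a row with \emph{i.i.d.} $p_X$ entries and put $Q_{\bs}(y)=\E\, W_{\bs}(y|X^n)$. We say that $x^n$ \emph{fits $y$ under $\bs$} if
\begin{align}
W_{\bs}(y|x^n)>2^{n\gamma}\,Q_{\bs}(y).
\end{align}

\begin{lem}{\textbf{(Threshold Test)}}
\label{lem:test}
For every fixed pattern $\bs$ and every fixed string $y$,
\begin{align}
\Pr(X^n\text{ fits }y\text{ under }\bs)\le2^{-n\gamma}.\label{eq:false}
\end{align}
Moreover, as $n\to\infty$,
\begin{align}
\alpha_n\triangleq\Pr(X_1^n\text{ does not fit }Y_1^K\text{ under }S^n)\to0.\label{eq:true}
\end{align}
\end{lem}
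\begin{proof}
The bound \eqref{eq:false} is Markov's inequality; if $Q_{\bs}(y)=0$, the probability is zero. Next, $W_{\bs}$ and $Q_{\bs}$ both factor over the $n$ runs. Therefore
\begin{align*}
\log\frac{W_{S^n}(Y_1^K|X_1^n)}{Q_{S^n}(Y_1^K)}
\end{align*}
is a sum of $n$ independent copies of $\log\frac{p(Y^S|X,S)}{p(Y^S|S)}$. This variable takes finitely many values and has mean $I^*>\gamma$, so the weak law of large numbers gives \eqref{eq:true}.
\end{proof}

\subsection{False Matches Under All Patterns}
\label{subsec:false}
Call user $i$ \emph{confused under $\bs$} if $X_i^n$ fits $Y_l^K$ under $\bs$ for some $l\ne i$. Let $N_{\bs}$ be the number of such users, and let $\beta=m2^{-n\gamma}$.

\begin{lem}{\textbf{(Few Confused Users)}}
\label{lem:confused}
\begin{align}
\E\max_{\bs\in\cS}N_{\bs}\le2\log|\cS|+4m\beta .
\end{align}
\end{lem}
\begin{proof}
Fix $\bs$. Let $E_i$ be the event that $X_i^n$ fits $Y_l^K$ under $\bs$ for some $l<i$, and let $L_{\bs}=\sum_{i=1}^m\mathbf{1}_{E_i}$. Reveal $S^n$, and then the pairs $(X_i^n,Y_i^K)$ in increasing order of $i$. Let $\mathcal{F}_i$ denote everything revealed up to and including pair $i$.

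The events $E_1,\dots,E_{i-1}$ and the strings $Y_1^K,\dots,Y_{i-1}^K$ are determined by $\mathcal{F}_{i-1}$, while $X_i^n$ is independent of $\mathcal{F}_{i-1}$. By \eqref{eq:false} and a union bound over $l<i$,
\begin{align*}
\E\big[2^{\mathbf{1}_{E_i}}\,\big|\,\mathcal{F}_{i-1}\big]=1+\Pr(E_i|\mathcal{F}_{i-1})\le1+\beta .
\end{align*}
Applying this for $i=m,\dots,1$ gives $\E\,2^{L_{\bs}}\le(1+\beta)^m\le2^{2m\beta}$. By Jensen's inequality,
\begin{align*}
\E\max_{\bs\in\cS}L_{\bs}\le\log\sum_{\bs\in\cS}\E\,2^{L_{\bs}}\le\log|\cS|+2m\beta .
\end{align*}
Revealing the pairs in decreasing order gives the same bound for the count $L'_{\bs}$ defined with $l>i$. Finally, $N_{\bs}\le L_{\bs}+L'_{\bs}$.
\end{proof}

\subsection{Row Matching Scheme and Achievability}
\label{subsec:scheme}
\begin{proof}[Proof of achievability]
Let $0<R<\gamma<I^*$. Say that a row of $\Da$ is \emph{covered under $\bs$} if it fits at least one row of $\Db$ under $\bs$. The scheme has two steps:
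\begin{enumerate}
\item Choose a pattern $\hat{\bs}\in\cS$ under which the largest number of rows are covered.
\item Match each covered row to any row of $\Db$ that it fits under $\hat{\bs}$. Match the other rows arbitrarily.
\end{enumerate}

Let $T$ be the number of users $i$ such that $X_i^n$ fits $Y_i^K$ under $S^n$, so that $\E\,T=m(1-\alpha_n)$. At least $T$ rows are covered under $S^n$, and hence at least $T$ are covered under $\hat{\bs}$. A covered row is matched correctly unless its user is confused under $\hat{\bs}$. Thus at least $T-\max_{\bs}N_{\bs}$ users are matched correctly. Taking expectations and using Lemma~\ref{lem:confused},
\begin{align}
P_e\le\alpha_n+4m2^{-n\gamma}+\frac{2n\log(s_{\max}+1)}{m}.\label{eq:bound}
\end{align}
The first term vanishes by Lemma~\ref{lem:test}, the second because $R<\gamma$, and the third because $R>0$.
\end{proof}

Up to the factor $4$, the first two terms of \eqref{eq:bound} are Shannon's bound for a known pattern, and the third is the price of not knowing it. The proof never requires $\hat{\bs}=S^n$. The scheme performs $m^2|\cS|$ tests. This is polynomial in $m$ for $R>0$, though slower than the seeded scheme of~\cite{journal}.

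\subsection{Converse}
\label{subsec:converse}
We use Fano's inequality~\cite[Section 2.10]{cover}: if $U$ takes at most $m$ values, then $H(U|\hat U)\le1+\Pr(\hat U\ne U)\log m$ for any estimate $\hat U$.

\begin{proof}[Proof of the converse]
The variable $Z=(\Da,S^n,\mathbf{G})$ is independent of $\Th$, so
\begin{align}
\log m!=I(\Th;\Db|Z)+H(\Th|Z,\Db).\label{eq:split}
\end{align}
Given $S^n$, the matrix $\Db$ splits into $mn$ runs. Subadditivity of entropy gives $H(\Db|Z)\le mnH(Y^S|S)$. Given $(Z,\Th)$, the runs are independent and their inputs are known, so $H(\Db|Z,\Th)=mnH(Y^S|X,S)$. Hence the first term of \eqref{eq:split} is at most $mnI^*$.

Since $\hTh$ is a function of $(Z,\Db)$, the second term is at most
\begin{align*}
\sum_{i=1}^mH\big(\Th(i)\,\big|\,\hTh(i)\big)\le m(1+P_e\log m).
\end{align*}
With $m!\ge(m/e)^m$, \eqref{eq:split} becomes
\begin{align}
(1-P_e)\log m\le nI^*+\log(2e).
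\end{align}
Dividing by $n$ shows that $P_e\to0$ forces $R\le I^*$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have given a short proof that the matching capacity under noisy column repetitions is $I(X;Y^S,S)$. Achievability follows from the usual threshold test and one bound on false matches that holds for all patterns simultaneously. Since no seeds are used, keeping correctly matched rows away from an attacker does not lower the capacity. Whether this capacity can be reached without seeds at the running time of the seeded scheme is not addressed here.

\begin{thebibliography}{11}
\bibitem{narayanan} A.~Narayanan and V.~Shmatikov, ``Robust de-anonymization of large sparse datasets,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2008.
\bibitem{cullina} D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database alignment,'' in \emph{Proc. IEEE ISIT}, 2018. arXiv:1805.03829.
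\bibitem{shirani} F.~Shirani, S.~Garg, and E.~Erkip, ``A concentration of measure approach to database de-anonymization,'' in \emph{Proc. IEEE ISIT}, 2019. arXiv:1901.07655.
\bibitem{dai} O.~E. Dai, D.~Cullina, and N.~Kiyavash, ``Database alignment with Gaussian features,'' in \emph{Proc. AISTATS}, 2019. arXiv:1903.01422.
\bibitem{seeded} S.~Bakirtas and E.~Erkip, ``Seeded database matching under noisy column repetitions,'' arXiv:2202.01724, 2022.
\bibitem{journal} S.~Bakirtas and E.~Erkip, ``Database matching under noisy synchronization errors,'' arXiv:2301.06796, 2023.
\bibitem{agnostic} S.~Bakirtas and E.~Erkip, ``Distribution-agnostic database de-anonymization under obfuscation and synchronization errors,'' arXiv:2404.01366, 2024.
\bibitem{wanghu} R.~Wang and J.~Hu, ``Matching Gaussian databases with unknown geometry: from database alignment to graph alignment,'' arXiv:2612.35029, 2026.
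\bibitem{shannon} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, no.~1, pp.~6--25, 1957.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
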